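# Necessary and sufficient conditions for Taylor's law for upper semivariances of i.i.d. nonnegative data with infinite mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brown, Cohen, Tang, and Yam proved two Taylor's laws for independent, identically distributed (i.i.d.) nonnegative observations with $\mathbb P(X>x)\sim Cx^{-\alpha}$, $0<\alpha<1$. In probability, the upper semivariance scales as the sample mean to the power $(2-\alpha)/(1-\alpha)$, and the local upper semivariance as the sample mean to the power $(2-\alpha^2)/(1-\alpha)$. Assuming only that the observations are i.i.d., nonnegative, and of infinite mean, we find necessary and sufficient conditions for the first law and for the two laws together, both in probability and almost surely. The conditions do not require a tail index to exist. Whenever the first law holds, $\alpha$ is the supremum of the orders of the finite moments. Given the first law with $0<\alpha<1$, the possible local exponents fill exactly the interval $[(2-\alpha^2)/(1-\alpha),\,2/(1-\alpha)]$. For tails of exact order $x^{-\alpha}$, $0<\alpha<1$, we obtain the almost sure rate of convergence with its constant. These results extend to upper moments of every real order greater than one.

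*infinite mean | semivariance | Taylor's law | integral test | truncated moment*

> **Significance.** A power law between sample variability and the sample mean is often read as a sign of a power-law tail. For i.i.d. nonnegative data with infinite mean, we determine what such scaling implies. It identifies the order at which moments become infinite, but it allows very irregular tails. Averaging over only the observations above the mean gives a second exponent, which the first does not determine.

When a nonnegative random variable has infinite mean, its sample mean and sample variance both diverge. The ratio of their logarithms may nevertheless converge. Brown et al. (1) (hereafter BCTY) established this form of Taylor's law for semivariances. Their Theorem 2 assumes $\mathbb P(X>x)\sim Cx^{-\alpha}$ with $0<\alpha<1$. It states that the upper semivariance $v_n^+$, the local upper semivariance $v_n^{+*}$, and the sample mean $M_1'$ satisfy, in probability,

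$$\frac{\log v_n^+}{\log M_1'}\to\frac{2-\alpha}{1-\alpha},\tag{1}$$

$$\frac{\log v_n^{+*}}{\log M_1'}\to\frac{2-\alpha^2}{1-\alpha}.\tag{2}$$

We determine all nonnegative infinite-mean distributions for which this conclusion holds, and all for which it holds almost surely (a.s.). For an irregular tail, the sample size is a poor guide to the size of a sample moment. We therefore compare each sample moment with the population moment truncated at the quantile of the largest observation. On the logarithmic scale, this comparison is asymptotically exact for every infinite moment.

Section 1 fixes notation, and Section 2 reviews earlier work. Section 3 contains the main result, Theorem 1, and the other results on semivariances. Section 4 treats moments of other orders. Section 5 counts the observations above the sample mean. Section 6 gives an example and consequences for estimation. The proofs are in the Appendix.

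## 1. Preliminaries

Throughout, $X,X_1,X_2,\dots$ are i.i.d. and nonnegative, and $\mathbb E X=\infty$. Atoms are allowed. For $h>0$, put

$$M_h':=\frac1n\sum_{i=1}^nX_i^h,\qquad M_h^+:=\frac1n\sum_{i=1}^n[(X_i-M_1')_+]^h,\qquad M_h^{+*}:=\frac{nM_h^+}{N_n^+},$$

where $N_n^+:=\#\{i\le n:X_i>M_1'\}$. Then $v_n^+=nM_2^+/(n-1)$ and $v_n^{+*}=M_2^{+*}$. The sample variance is $v_n$. Almost surely, $M_1'\to\infty$ and $N_n^+\ge1$ for large $n$, so the ratios

$$T_h:=\frac{\log M_h^+}{\log M_1'},\qquad T_h^*:=\frac{\log M_h^{+*}}{\log M_1'}$$

are eventually defined. As in BCTY, $\alpha(h,1):=(h-\alpha)/(1-\alpha)$. The *moment index* of $X$ is

$$\kappa:=\sup\{p\ge0:\mathbb E X^p<\infty\}\in[0,1].$$

We write $a\asymp b$ when $a/b$ is eventually bounded away from $0$ and $\infty$.

Let $\overline F(x):=\mathbb P(X>x)$ and $Q(u):=\inf\{x\ge0:\overline F(x)\le u\}$ for $0<u<1$. The function $Q$ is nonincreasing, and for $x\ge0$,

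$$Q(u)>x\iff u<\overline F(x).\tag{3}$$

We may take $X_i=Q(U_i)$, where the $U_i$ are independent and uniform on $(0,1)$. With $\xi_n:=\min_{i\le n}U_i$, the largest observation is $Q(\xi_n)$. For $\beta>0$ and small $u$, define

$$\mu_h(u):=\int_u^1Q(s)^h\,ds,\qquad \sigma(u):=uQ(u)+\sqrt{u\mu_2(u)},\qquad c_\beta(u):=Q\big(\mu_1(u)^{-\beta}\big).$$

Thus $\mu_h$ is a truncated moment. The function $\sigma$ measures the fluctuation of the sample mean when $\xi_n=u$ and $n$ is of order $1/u$. The level $c_\beta$ is where the survival function falls to $\mu_1^{-\beta}$.

**Definition 1.** A Borel set $B\subset(0,1)$ is *sparse* if its Lebesgue measure satisfies $|B\cap(0,t)|=o(t)$ as $t\downarrow0$. It is *thin* if $\int_Bdu/u<\infty$.

Thin sets are sparse. Both properties depend only on the part of $B$ near zero.

**Definition 2.** For $h>1$, $0\le\alpha<1$, and $\varepsilon>0$, let

$$B_h(\varepsilon):=\Big\{u:\ \mu_1(u)>1,\ \Big|\frac{\log\mu_h(u)}{\log\mu_1(u)}-\alpha(h,1)\Big|>\varepsilon\Big\}.$$

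We consider four conditions on the distribution of $X$.

- **(P1)** $B_h(\varepsilon)$ is sparse for every $\varepsilon>0$.
- **(P2)** $\{u:c_\beta(u)\le\mu_1(u)+K\sigma(u)\}$ is sparse for every $\beta>\alpha$ and $K>0$.
- **(S1)** $B_h(\varepsilon)$ is thin for every $\varepsilon>0$.
- **(S2)** For every $\beta>\alpha$, the function $\min\{1/u,\ Q(u)/c_\beta(u)\}$ is integrable near zero.

## 2. Background and Earlier Work

Taylor (2) observed a power law between variances and means of population counts. Brown, Cohen, and de la Peña (3) proved Eq. 1 with $v_n$ in place of $v_n^+$ for nonnegative stable laws. Cohen, Davis, and Samorodnitsky (4) extended the variance law to regularly varying tails and to certain dependent data. BCTY added semivariances and higher moments. Cheng et al. (5), whose preprint we know only from its abstract, obtain probabilistic limits and rates for dependent and heterogeneous data. To our knowledge, the i.i.d. distributions satisfying Eqs. 1 and 2 have not previously been characterized.

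Cohen and Huillet (6) asked why the exponent $(2-\alpha)/(1-\alpha)$ recurs in different settings. Theorem 2 explains its recurrence for i.i.d. nonnegative samples with infinite mean.

Several of our tools have classical antecedents. Theorem 5(2) is an elementary statement of the kind studied by Chen and Rubin (7), and its case $h=1$ is equivalent to Corollary 6(1) of BCTY. Criteria that compare large summands with truncated moments appear in Erickson (8) and Kesten and Maller (9). Chang et al. (10) recover the moment index from the sample maximum, an idea we use in Theorem 2. Cadena (11) studies estimation under the tail condition of Corollary 1. Theorem 4 is a law of the iterated logarithm of Chover's type (12).

## 3. Taylor's Laws for Upper Semivariances

### A. Necessary and Sufficient Conditions

**Theorem 1.** *Let $0\le\alpha<1$, and take $h=2$ in Definition 2.*

1. *Eq. 1 holds in probability if and only if (P1) holds. It holds a.s. if and only if (S1) holds. The same is true with $v_n$ in place of $v_n^+$.*
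2. *Eqs. 1 and 2 both hold in probability if and only if (P1) and (P2) hold.*
3. *Eqs. 1 and 2 both hold a.s. if and only if (S1) and (S2) hold.*

Part 1 says that the sample obeys Taylor's law exactly when the truncated population moments do, outside a negligible set of truncation levels. Conditions (P2) and (S2) keep the sample mean away from levels at which the tail is unusually light. We characterize Eq. 2 together with Eq. 1, as BCTY state them, and do not characterize Eq. 2 in isolation.

A simple special case already weakens the hypothesis of BCTY and strengthens their conclusion.

**Corollary 1.** *If $\log\overline F(x)/\log x\to-\alpha$ with $0<\alpha<1$, then Eqs. 1 and 2 hold a.s.*

This covers all regularly varying tails with index in $(0,1)$. Proposition 1 shows that even this hypothesis is not necessary.

### B. The Possible Exponents

**Theorem 2.** *Almost surely,*

$$\liminf_{n\to\infty}\frac{\log v_n^+}{\log M_1'}=\frac{2-\kappa}{1-\kappa},$$

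*where the right side is $\infty$ if $\kappa=1$. If the ratio converges in probability to a finite constant, then $\kappa<1$ and the constant is $(2-\kappa)/(1-\kappa)$.*

The first exponent of BCTY is therefore forced by the moment index. Their second exponent is the smallest of a continuum.

**Theorem 3.** *Let $0<\alpha<1$. Suppose that Eq. 1 holds in probability and that $\log v_n^{+*}/\log M_1'$ converges in probability to a constant $b$. Then*

$$\frac{2-\alpha^2}{1-\alpha}\le b\le\frac{2}{1-\alpha}.$$

*For every $b$ in this interval, some absolutely continuous distribution satisfies both convergences a.s.*

### C. Rate of Convergence

The next result applies, in particular, under the hypothesis of BCTY.

**Theorem 4.** *Suppose $\overline F(x)\asymp x^{-\alpha}$ with $0<\alpha<1$. Let $\Delta_n$ be the left side minus the right side of either Eq. 1 or Eq. 2. Then a.s.*

$$\liminf_{n\to\infty}\frac{\Delta_n\log n}{\log\log n}=-\frac{\alpha}{(1-\alpha)^2},\qquad \limsup_{n\to\infty}\frac{\Delta_n\log n}{\log\log n}=0.$$

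## 4. Fluctuation Scaling for Other Moments

### A. Sample Moments and Truncated Moments

The following comparison requires no regularity of the tail.

**Theorem 5.**

1. *Let $h>0$, $\mathbb E X^h=\infty$, and $\varepsilon>0$. Write $\mu=\mu_h(\xi_n)$. Almost surely, for all large $n$,*
$$\frac{\mu}{11\log\log\mu}\le M_h'\le\mu(\log\mu)^{1+\varepsilon}.$$
*In particular, $\log M_h'/\log\mu_h(\xi_n)\to1$ a.s.*
2. *For $h\ge1$, $M_h^+/M_h'\to1$ a.s.*

### B. Upper and Local Upper Moments

**Theorem 6.** *Let $h>1$ be real. Theorems 1–4 hold for $M_h^+$ and $M_h^{+*}$ in place of $v_n^+$ and $v_n^{+*}$, with Definition 2 taken at order $h$ and Eqs. 1 and 2 replaced by*

$$T_h\to\frac{h-\alpha}{1-\alpha},\qquad T_h^*\to\frac{h-\alpha^2}{1-\alpha}.\tag{4}$$

*The constant in Theorem 2 becomes $(h-\kappa)/(1-\kappa)$. The interval in Theorem 3 becomes $[(h-\alpha^2)/(1-\alpha),\,h/(1-\alpha)]$. The lower limit in Theorem 4 becomes $-\alpha(h-1)/(1-\alpha)^2$.*

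For $0<h<1$, Theorem 8 of BCTY gives $M_h^+/(M_1')^h\to0$ in probability but no exponent. The exponent changes form at $h=\alpha$.

**Theorem 7.** *Suppose $\log\overline F(x)/\log x\to-\alpha$ with $0<\alpha<1$. For $h>\alpha$, Eq. 4 holds a.s. For $0<h\le\alpha$, $T_h\to h-\alpha$ and $T_h^*\to h$ a.s.*

## 5. Number of Observations Above the Sample Mean

On the logarithmic scale, the fraction of observations above the sample mean follows the survival function evaluated at that mean.

**Theorem 8.** *Almost surely, $\log(N_n^+/n)/\log\overline F(M_1')\to1$.*

An irregular survival function can fall by many orders of magnitude over a short interval. To use Theorem 8, we must therefore know exactly when the sample mean stays below a given boundary.

**Theorem 9.** *Let $c$ be positive and nonincreasing on $(0,1)$, with $c(u)\to\infty$ as $u\downarrow0$.*

1. *$\mathbb P\{M_1'<c(\xi_n)\}\to1$ if and only if $D_K:=\{u:c(u)\le\mu_1(u)+K\sigma(u)\}$ is sparse for every $K>0$.*
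2. *$M_1'<c(\xi_n)$ for all large $n$ a.s. if and only if*
$$\int_0^1\min\{1/u,\ Q(u)/c(u)\}\,du<\infty.$$

Only the values of $c$ near zero matter. We extend boundaries such as $c_\beta$ by a constant away from zero.

## 6. An Example and Tail Estimators

### A. Taylor's Laws Without a Tail Index

Fix $0<\alpha<1$ and $\delta>0$. Take $x_1$ sufficiently large, and define $x_k$ for $k\ge2$ by

$$x_k^{1-\alpha}=x_{k-1}/k^{\delta}.$$

Spread mass $x_k^{-\alpha}$ uniformly over $[x_k,2x_k]$ for each $k$, and spread the remaining mass uniformly over $[0,1]$.

**Proposition 1.** *For this distribution, $-\log\overline F(x)/\log x$ has both $\alpha$ and $\alpha/(1-\alpha)$ as limit points. For every $\delta>0$, Eq. 1 holds a.s. and Eq. 2 holds in probability. Eq. 2 holds a.s. if and only if $\delta>1$.*

Hence parts 2 and 3 of Theorem 1 describe different classes, and both classes contain laws that Corollary 1 does not cover.

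### B. Tail Estimators

BCTY estimate $\alpha$ by inverting Eq. 1 (their $B_2$) or Eq. 2 (their $B_3$). By Corollary 1, both estimators are strongly consistent when $\log\overline F(x)/\log x\to-\alpha\in(-1,0)$. By Theorem 2, $\liminf B_2=\kappa$ a.s. for every nonnegative law with infinite mean. By Theorem 3, there are laws for which $B_2\to\kappa$ a.s. while $B_3$ converges a.s. to a strictly larger number.

## Appendix: Proofs

We write $m=M_1'$. We first prove Theorems 5, 8, and 9. We then prove Theorems 1–4 for general $h>1$, which also proves Theorem 6. The factor $n/(n-1)$ in $v_n^+$ affects none of the assertions.

### A. Two Lemmas

**Lemma 1.** *For each $k\ge2$, let $Y_{k,1},Y_{k,2},\dots$ be i.i.d. with values in $[0,z_k]$ and mean $a_k>0$. Let $\varepsilon>0$. Almost surely, for all large $k$ and all $n\ge1$,*

$$\tfrac12na_k-2z_k\log k\le\sum_{i\le n}Y_{k,i}\le k^{1+\varepsilon}na_k.$$

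*Proof.* For fixed $k$, the sample averages form a nonnegative reverse martingale. By Doob's maximal inequality, the upper bound fails for some $n$ with probability at most $k^{-1-\varepsilon}$.

Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\{(na_k/2-\sum_{i\le n}Y_{k,i})/z_k\}$ is a nonnegative supermartingale starting at 1. By Ville's maximal inequality, it ever exceeds $k^2$ with probability at most $k^{-2}$. The Borel–Cantelli lemma gives both bounds. ∎

**Lemma 2.** *$\mathbb P(\xi_n\in B)\to0$ if and only if $B$ is sparse. Also, $\xi_n\notin B$ for all large $n$ a.s. if and only if $B$ is thin.*

*Proof.* The density of $\xi_n$ is $n(1-u)^{n-1}$. It is at most $n$ everywhere and at least $n/e$ on $(0,1/n)$. For every $L>0$, therefore,

$$e^{-1}n\,|B\cap(0,1/n)|\le\mathbb P(\xi_n\in B)\le n\,|B\cap(0,L/n)|+e^{-L}.$$

This proves the first claim.

The distinct values of $-\log\xi_n$ are the records of i.i.d. standard exponential variables, so they form a unit-rate Poisson process. The number of distinct values of $\xi_n$ in $B$ is thus Poisson with mean $\int_Bdu/u$, and is a.s. infinite if that integral diverges. Each value is taken only finitely often. ∎

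### B. Proofs of Theorems 5 and 8

*Proof of Theorem 5.* The function $\mu_h$ is continuous, tends to $\infty$ at zero, and is strictly decreasing where it is positive. Define $u_k$ by $\mu_h(u_k)=e^k$. Apply Lemma 1, with $\varepsilon/2$ in place of $\varepsilon$, to

$$Y_{k,i}=X_i^h\,1\{U_i>u_k\},\qquad a_k=e^k,\qquad z_k=Q(u_k)^h.$$

Take $k=\lfloor\log\mu\rfloor$, which tends to infinity a.s. Then $u_{k+1}<\xi_n\le u_k$.

Because $\xi_n>u_{k+1}$, we have $nM_h'=\sum_{i\le n}Y_{k+1,i}$. Hence $M_h'\le(k+1)^{1+\varepsilon/2}e^{k+1}$, which gives the upper bound.

Because $\xi_n\le u_k$, we have $nM_h'\ge z_k$. Also $nM_h'\ge\sum_{i\le n}Y_{k,i}$. Therefore

$$\tfrac12ne^k\le\sum_{i\le n}Y_{k,i}+2z_k\log k\le(1+2\log k)\,nM_h'.$$

Since $e^k>\mu/e$ and $4e<11$, the lower bound follows.

For part 2, fix $t>0$. Then

$$\frac1n\sum_{i\le n}\min(X_i/m,1)^h\le(t/m)^h+\frac1n\sum_{i\le n}1\{X_i>t\}\to\overline F(t)\quad\text{a.s.}$$

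Letting $t\to\infty$ shows that the left side tends to zero. Apply Minkowski's inequality to $X_i=(X_i-m)_++\min(X_i,m)$ to obtain

$$0\le(M_h')^{1/h}-(M_h^+)^{1/h}=o(m).$$

Since $m\le(M_h')^{1/h}$, the claim follows. ∎

*Proof of Theorem 8.* Let $G_n(p):=n^{-1}\#\{i\le n:U_i<p\}$. Apply Lemma 1 with $Y_{k,i}=1\{U_i<e^{-k}\}$, $z_k=1$, and $\varepsilon=1$. If $k$ is large, $e^{-k}\le p<e^{1-k}$, and $nG_n(p)\ge1$, then

$$\frac{e^{-k}}{2+4\log k}\le G_n(p)\le k^2e^{1-k}.$$

Thus, almost surely,

$$\frac{\log G_n(p)}{\log p}\to1\quad\text{as }p\downarrow0,\text{ uniformly over }n\text{ with }G_n(p)>0.\tag{5}$$

By Eq. 3, $N_n^+/n=G_n(\overline F(m))$. This is eventually positive, and $\overline F(m)\to0$. ∎

### C. Proof of Theorem 9

*Part 1.* As $u\downarrow0$, dominated convergence gives $\mu_1(u)=o(Q(u))$. For any fixed $t\in(0,1)$ and $u<t$, the Cauchy–Schwarz inequality gives $\mu_1(u)\le\mu_1(t)+\sqrt{t\mu_2(u)}$. Hence also $\mu_1(u)^2=o(\mu_2(u))$.

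Condition on $\xi_n=u$. The other $n-1$ uniform variables are independent and uniform on $(u,1)$. The corresponding observations lie in $[0,Q(u)]$ and have mean $\mu_1(u)/(1-u)$. Let $Z$ be their centered sum and $s^2$ its variance. Suppressing the argument $u$, we have

$$m-\mu_1=\frac{Q+Z}{n}+\frac{nu-1}{n(1-u)}\,\mu_1,\qquad \tfrac12n\mu_2\le s^2\le2n\mu_2.\tag{6}$$

The variance bounds hold for large $n$ and small $u$.

Suppose every $D_K$ is sparse. For $1/L\le nu\le L$ and large $n$, Eq. 6 bounds the conditional $L^2$ norm of $m-\mu_1$ by $C_L\sigma(u)$, where $C_L$ depends only on $L$. Chebyshev's inequality gives

$$\mathbb P\{m\ge c(\xi_n)\}\le\mathbb P\{n\xi_n\notin[1/L,L]\}+\mathbb P(\xi_n\in D_K)+C_L^2/K^2.$$

Let $n\to\infty$, using Lemma 2, then $K\to\infty$, and then $L\to\infty$. This proves sufficiency.

For necessity, we first show that, conditionally on $\xi_n=u$,

$$\mathbb P\{Q+Z\ge(Q+s)/18\}\ge1/324.\tag{7}$$

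If $s\le Q/4$, Chebyshev's inequality gives $\mathbb P(Z\ge-Q/2)\ge3/4$, which suffices. If $s>Q/4$, then $\mathbb E Z^4\le3s^4+Q^2s^2\le19s^4$. By Hölder's inequality,

$$\mathbb E Z_+=\tfrac12\mathbb E|Z|\ge\frac{s^3}{2\sqrt{\mathbb E Z^4}}\ge\frac s9.$$

On the other hand, $\mathbb E Z_+\le s/18+s\,\mathbb P(Z\ge s/18)^{1/2}$. This proves Eq. 7.

Given $K$, choose $\eta\in(0,1]$ with $36K\sqrt{2\eta}\le1$. For $u<\eta/n$ and large $n$, the last term in the identity in Eq. 6 is at least $-\mu_1/n\ge-Q/(36n)$. On the event in Eq. 7, therefore,

$$m-\mu_1\ge\frac{Q+s}{36n}\ge\frac{\sigma}{36\sqrt{2\eta}}\ge K\sigma.$$

Integrating over $u\in D_K\cap(0,\eta/n)$ gives

$$\mathbb P\{m\ge c(\xi_n)\}\ge\frac{n\,|D_K\cap(0,\eta/n)|}{324e}.$$

If the left side tends to zero, $D_K$ is sparse.

*Part 2.* Put $g=Q/c$ and $A=\{u:g(u)>1/u\}$. Suppose the integral is finite. Then $A$ is thin and $g$ is integrable on the complement of $A$. Define

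$$\tilde g(u)=g(u)\quad(u\notin A),\qquad \tilde g(u)=Q(u)/c(u/2)\quad(u\in A).$$

For small $u$, the set $(u/2,u)\setminus A$ has measure at least $u/4$, because $A$ is sparse. On this set $g\ge Q(u)/c(u/2)$ by monotonicity. Hence

$$\frac{Q(u)}{c(u/2)}\le\frac4u\int_{(u/2,u)\setminus A}g(t)\,dt.$$

By Fubini's theorem, the integral of the right side is at most $4\log2\int_{A^c}g<\infty$. So $\tilde g$ is integrable near zero.

Next,

$$\sum_{i\ge1}\mathbb P(U_i\in A,\ \xi_i>U_i/2)=\int_A\sum_{i\ge1}(1-u/2)^{i-1}du=2\int_A\frac{du}u<\infty.$$

Thus, a.s., for all but finitely many $i$ we have $X_i/c(\xi_n)\le\tilde g(U_i)$ for every $n\ge i$. For small fixed $t$, the strong law of large numbers gives

$$\frac m{c(\xi_n)}\le o(1)+\frac{Q(t)}{c(\xi_n)}+\frac1n\sum_{i\le n}\tilde g(U_i)1\{U_i<t\}\to\int_0^t\tilde g(u)\,du.$$

Letting $t\downarrow0$ shows that $m/c(\xi_n)\to0$ a.s.

Now suppose the integral is infinite. Let $E_n=\{U_n=\xi_n,\ g(U_n)\ge n\}$. On $E_n$, we have $m\ge X_n/n\ge c(\xi_n)$. Moreover,

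$$\sum_n\mathbb P(E_n)=\int_0^1\sum_{1\le n\le g(u)}(1-u)^{n-1}du\ge e^{-1}\int_0^1\big\lfloor\min\{g(u),1/u\}\big\rfloor\,du=\infty.$$

For $j<n$, the event $E_n$ is contained in $\{U_n=\min_{j<i\le n}U_i,\ g(U_n)\ge n-j\}$. This event is independent of $E_j$ and has probability $\mathbb P(E_{n-j})$. Hence $\mathbb P(E_j\cap E_n)\le\mathbb P(E_j)\mathbb P(E_{n-j})$.

The Kochen–Stone lemma (13) states that, when $\sum\mathbb P(E_n)=\infty$,

$$\mathbb P(E_n\text{ infinitely often})\ge\limsup_{N\to\infty}\frac{\big(\sum_{n\le N}\mathbb P(E_n)\big)^2}{\sum_{j,n\le N}\mathbb P(E_j\cap E_n)}.$$

Here the right side is at least $1/2$. So $m\ge c(\xi_n)$ infinitely often with positive probability. ∎

### D. Proofs of Theorems 2 and 1

*Proof of Theorem 2.* Take $0<p<\kappa$, or $p=0$ with $M_0':=1$. Hölder's inequality gives

$$m^{h-p}\le(M_p')^{h-1}(M_h')^{1-p}.$$

The sequence $M_p'$ is a.s. bounded. By Theorem 5(2), $\liminf T_h\ge(h-p)/(1-p)$ a.s. Taking the supremum over $p$ gives $\liminf T_h\ge(h-\kappa)/(1-\kappa)$. This settles the case $\kappa=1$.

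Let $\kappa<p<1$. The sequence $n\overline F(n^{1/p})$ is unbounded, since otherwise all moments of order below $p$ would be finite. The events $A_n=\{\max_{i\le n}X_i>n^{1/p}\}$ therefore satisfy $\limsup\mathbb P(A_n)=1$. In particular, they occur infinitely often a.s. On $A_n$, we have $n<m^{p/(1-p)}$, so

$$M_h^+\le M_h'\le n^{h-1}m^h\le m^{(h-p)/(1-p)}.$$

Thus $(h-p)/(1-p)$ bounds from above both $\liminf T_h$ and any constant limit of $T_h$ in probability. Let $p\downarrow\kappa$. A limit in probability is also at least $\liminf T_h$, as one sees along an a.s. convergent subsequence. ∎

*Proof of Theorem 1.* By Theorem 5,

$$T_h=(1+o(1))\,\frac{\log\mu_h(\xi_n)}{\log\mu_1(\xi_n)}\quad\text{a.s.}$$

Part 1 follows by applying Lemma 2 to the sets $B_h(\varepsilon)$. The assertion about $v_n$ follows from $M_2^+\le(n-1)v_n/n\le M_2'$ and Theorem 5(2).

For parts 2 and 3, assume the first limit in Eq. 4, in the relevant mode of convergence. Theorem 2 gives $\kappa=\alpha$. Put

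$$\gamma_n:=-\frac{\log\overline F(m)}{\log\mu_1(\xi_n)}.$$

By Theorems 5 and 8,

$$T_h^*-T_h=-\frac{\log(N_n^+/n)}{\log m}=(1+o(1))\,\gamma_n\quad\text{a.s.}\tag{8}$$

The two limits in Eq. 4 differ by $\alpha$. So the second holds exactly when $\gamma_n\to\alpha$.

Markov's inequality gives $\overline F(x)=O(x^{-p})$ for $0<p<\kappa$. Together with $\overline F\le1$, this yields

$$\liminf\gamma_n\ge\alpha\quad\text{a.s.}\tag{9}$$

Consequently, $\gamma_n\to\alpha$ in probability exactly when $\mathbb P(\gamma_n<\beta)\to1$ for every $\beta>\alpha$. Likewise, $\gamma_n\to\alpha$ a.s. exactly when, for every $\beta>\alpha$, a.s. $\gamma_n<\beta$ for all large $n$. Once $\mu_1(\xi_n)>1$, Eq. 3 gives

$$\gamma_n<\beta\iff\overline F(m)>\mu_1(\xi_n)^{-\beta}\iff m<c_\beta(\xi_n).$$

Near zero, $c_\beta$ is positive and nonincreasing, and it tends to infinity. Theorem 9 with $c=c_\beta$ turns the two requirements into (P2) and (S2). ∎

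### E. Proofs of Theorem 3 and Proposition 1

Both constructions use the following lemma.

**Lemma 3.** *Let $0<\alpha<1$, $h>1$, and $r>1$. Let $x_k>1$ satisfy $x_{k+1}\ge x_k^r$ and $x_{k+1}>2x_k$ for $k\ge k_0\ge 1$. Suppose $X$ has mass $p_k=x_k^{-\alpha}$ spread uniformly on $[x_k,2x_k]$, mass $q_k\ge0$ spread uniformly on $[y_k,2y_k]\subset(2x_{k-1},x_k)$ for $k>k_0$, and its remaining mass spread uniformly on $[0,1]$. Assume*

$$\overline F(2x_k)=o(p_k),\qquad y_k^{\ell}q_k\le x_{k-1}^{\ell-\alpha}\quad(\ell=1,h).$$

*Put $t_k=\overline F(x_k)$, $E=\bigcup_k(t_k-p_k/k^2,\,t_k]$, and $I_k=(t_{k+1},t_k]\setminus E$. Then $E$ is thin, and for a constant $C$,*

$$k^{-2}x_k^{\ell-\alpha}\le\mu_\ell(u)\le Cx_k^{\ell-\alpha}\qquad(u\in I_k,\ \ell=1,h).\tag{10}$$

*Condition (S1) holds. Almost surely, for large $n$ there is $k=k(n)\to\infty$ with $\xi_n\in I_k$, and $m=x_k^{1-\alpha+o(1)}$.*

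*Proof.* Since $t_k\sim p_k$, the $k$th interval of $E$ contributes $O(k^{-2})$ to $\int_Edu/u$. On that interval $Q\ge x_k$ almost everywhere, which gives the lower bound in Eq. 10. For $u>t_{k+1}$,

$$\mu_\ell(u)\le1+2^\ell\sum_{j\le k}x_j^{\ell-\alpha}+2^\ell\sum_{j\le k+1}y_j^\ell q_j=O(x_k^{\ell-\alpha}).$$

Since $\log k=o(\log x_k)$, Eq. 10 implies (S1). The last assertion follows from Lemma 2 and Theorem 5. ∎

*Proof of Theorem 3.* The lower bound on $b$ follows from Eqs. 8 and 9. For the upper bound, Hölder's inequality gives

$$M_1^+\le(N_n^+/n)^{1-1/h}(M_h^+)^{1/h}.$$

Since $M_1^+\sim m$, we obtain $(h-1)(T_h^*-T_h)\le T_h-h+o(1)$. Hence $b-\alpha(h,1)\le\alpha/(1-\alpha)$, that is, $b\le h/(1-\alpha)$.

It remains to realize every $\gamma=b-\alpha(h,1)$ in $[\alpha,\alpha/(1-\alpha)]$. The Pareto law $\overline F(x)=x^{-\alpha}$, $x\ge1$, realizes $\gamma=\alpha$, by Theorems 5 and 8. For $\gamma>\alpha$, choose $r$ and $\theta$ such that

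$$1/r<1-\alpha<\theta<1,\qquad \theta\ell-\gamma(1-\alpha)<(\ell-\alpha)/r\quad(\ell=1,h).$$

This is possible because the last inequalities hold strictly at $\theta=1/r=1-\alpha$. Starting from a large $k_0$, set

$$x_k=\exp(r^k),\qquad y_k=x_k^\theta,\qquad q_k=x_k^{-\gamma(1-\alpha)}.$$

We have $q_k\ge p_k$ because $\gamma(1-\alpha)\le\alpha$. We have $\overline F(2x_k)=O(q_{k+1})=o(p_k)$ because $r\gamma(1-\alpha)>\alpha$. So Lemma 3 applies, and $T_h\to\alpha(h,1)$ a.s.

Moreover, $m=x_k^{1-\alpha+o(1)}$ eventually lies in $(2x_{k-1},y_k)$. There $\overline F(m)\asymp q_k=m^{-\gamma+o(1)}$. Theorem 8 gives $T_h^*-T_h\to\gamma$ a.s. ∎

*Proof of Proposition 1.* Fix $1<r<1/(1-\alpha)$. If $x_1$ is large, induction gives $x_k\ge x_{k-1}^r$ for all $k\ge2$. Hence $\log x_k\sim(\log x_{k-1})/(1-\alpha)$. The two limit points come from

$$\overline F(x_k)\sim x_k^{-\alpha},\qquad \overline F(2x_k)\sim x_{k+1}^{-\alpha}.$$

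Lemma 3 applies with $h=2$ and $q_k=0$, so (S1) holds.

Since $c_\beta$ is nondecreasing in $\beta$, it suffices to examine (P2) and (S2) for $\alpha<\beta<\alpha/(1-\alpha)$. For $u\in I_k$ and large $k$, Eq. 10 gives

$$\mu_1(u)^{-\beta}=x_{k-1}^{-\beta+o(1)}\in(t_k,t_{k-1}).$$

Thus $c_\beta(u)\in[x_{k-1},2x_{k-1}]$, while $Q(u)\in[x_k,2x_k]$ and $u=O(p_k)$. It follows that

$$\mu_1(u)+\sigma(u)=O(x_k^{1-\alpha})=O\big(k^{-\delta}c_\beta(u)\big).$$

Near zero, the set in (P2) is therefore contained in $E$, so (P2) holds.

On $I_k$, we have $Q/c_\beta\asymp x_k/x_{k-1}=k^{-\delta}/p_k=o(1/u)$. Also $|I_k|\sim p_k$. So $I_k$ contributes an amount $\asymp k^{-\delta}$ to the integral in (S2). The contribution of $E$ is finite. Hence (S2) holds exactly when $\delta>1$, and Theorem 1 completes the proof. ∎

### F. Proofs of Theorems 4 and 7 and Corollary 1

Put $L_n:=-\log(n\xi_n)/\log\log n$. We use two classical laws for the uniform minimum, due to Kiefer and to Robbins and Siegmund (ref. 14, chap. 10): almost surely,

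$$\limsup_{n\to\infty}\frac{n\xi_n}{\log\log n}=1,\qquad\limsup_{n\to\infty}L_n=1.\tag{11}$$

They imply $\liminf L_n=0$ and $\log\xi_n\sim-\log n$ a.s.

*Proof of Theorem 4.* Here $Q(u)\asymp u^{-1/\alpha}$. Let $b_j=2^{j/\alpha}$ and $W_j=\sum_{i\le2^j}\min(X_i/b_j,1)$. We have $\mathbb E\min(X/b_j,1)=O(2^{-j})$, and $e^y\le1+2y$ on $[0,1]$. Hence $\sup_j\mathbb E e^{W_j}<\infty$. By Markov's inequality and Borel–Cantelli, $W_j\le2\log j$ for all large $j$ a.s.

For $2^{j-1}<n\le2^j$,

$$Q(\xi_n)\le nm\le\max\{b_j,Q(\xi_n)\}\,W_j.$$

By Eq. 11, $b_j/Q(\xi_n)=O((\log\log n)^{1/\alpha})$. Thus $\log(nm)=\log Q(\xi_n)+o(\log\log n)$.

For $\ell\ge1$, we have $Q(\xi_n)^\ell\le nM_\ell'\le(nm)^\ell$. Therefore

$$\log M_\ell'=\Big(\frac\ell\alpha-1\Big)\log n+\Big(\frac\ell\alpha L_n+o(1)\Big)\log\log n.$$

Using this with $\ell=1$ and $\ell=h$, together with Theorem 5(2), gives

$$\frac{\log n}{\log\log n}\,\{T_h-\alpha(h,1)\}=-\frac{\alpha(h-1)}{(1-\alpha)^2}L_n+o(1)\quad\text{a.s.}$$

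The assertions for $T_h$ follow from $\liminf L_n=0$ and $\limsup L_n=1$.

For $T_h^*$, Chernoff's bound gives $\mathbb P\{G_n(p)\notin[p/2,2p]\}\le2e^{-np/8}$. These bounds are summable over all $n$ and all $p\in\{1/2,1/4,\dots\}$ with $p\ge n^{-1+\alpha/2}$. Since $\overline F(m)=n^{\alpha-1+o(1)}$, Borel–Cantelli and the monotonicity of $G_n$ yield $N_n^+/n\asymp\overline F(m)\asymp m^{-\alpha}$ a.s. So $T_h^*-T_h=\alpha+O(1/\log n)$, and $T_h^*$ has the same normalized error as $T_h$, up to $o(1)$. ∎

*Proof of Theorem 7 and Corollary 1.* The hypothesis gives $\kappa=\alpha$ and $Q(u)=u^{-1/\alpha+o(1)}$. For $p>\alpha$, it follows that $\mu_p(u)=u^{1-p/\alpha+o(1)}$. By Theorem 5 and Eq. 11, almost surely,

$$M_p'=n^{p/\alpha-1+o(1)},\qquad Q(\xi_n)=n^{1/\alpha+o(1)}.$$

In particular, $Q(\xi_n)>2m$ eventually. Theorem 8 gives $T_h^*-T_h\to\alpha$ for every $h>0$, so it remains to find the limit of $T_h$.

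If $h>\alpha$, the bounds $(Q(\xi_n)/2)^h/n\le M_h^+\le M_h'$ give $T_h\to\alpha(h,1)$. The case $h=2$ is Corollary 1.

If $h\le\alpha$, Eq. 5 gives

$$M_h^+\ge m^h\,G_n(\overline F(2m))=m^{h-\alpha+o(1)}.$$

In the other direction, $M_h^+\le m^{h-p}M_p'$ for every $p\ge h$. When $h<\alpha$, let $p\uparrow\alpha$ and use the a.s. boundedness of $M_p'$. When $h=\alpha$, let $p\downarrow\alpha$ and use $M_p'=m^{\alpha(p,1)+o(1)}$. In both cases $\limsup T_h\le h-\alpha$ a.s. ∎
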